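\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Dk}{\mathcal{D}_k}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}
\title{Elementary Asymptotics for Differentially Private One-Shot Linear Mixed Models via Grouping by Site Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A linear mixed model can be fitted across many sites from a single release of noisy cross-product summaries. Hanada, Shimokawa and Maruo derived the consistency and asymptotic normality of the resulting estimator, and the consistency of its cluster-robust variance, from general M-estimation theory. This study gives a short proof whose only limit theorems are the ordinary law of large numbers, the central limit theorem, and Slutsky's lemma. When sites of equal size are grouped, the objective becomes a linear combination of sample means that do not involve the parameter. One error term therefore controls the objective and its derivatives together, and neither empirical process theory nor a covering of the parameter space is needed. Site sizes may be unbounded, and the score needs a second moment only at the target parameter. The argument also restores a missing normalizing factor in the variance statement and shows what remains valid under misspecification.
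\end{abstract}

\section{Introduction}

Inference from privatized multi-site data requires control of an objective function that is random, perturbed, and generally not concave. For random-intercept models, this is easier than it appears. Suppose, for example, that each of $K$ sites has two or three patients. However large $K$ is, the perturbed log-likelihood has the form
\[
K^{-1}l_{DP}(\theta)=a_2(\theta)^\top\hat\mu_2+a_3(\theta)^\top\hat\mu_3 .
\]
Here $a_2$ and $a_3$ are smooth nonrandom functions, and $K\hat\mu_j$ totals the releases of the sites with $j$ patients. Once these two sample means converge, the objective and its derivatives converge uniformly on compact sets. The same holds for unbounded site sizes, because suitably scaled coefficients $a_j$ are bounded uniformly in $j$ (see Appendix~\ref{app-form}).

For linear mixed models (LMMs), \citet{luo} recovered the pooled likelihood from summaries that each site sends once. \citet{hsm} added noise to these summaries for differential privacy (DP). Their main inferential result, Theorem~3, builds on the consistency in their Theorem~2 and gives asymptotic normality and a consistent sandwich variance. Its proof invokes Theorems~5.7 and~5.23 of \citet{vdv}. The latter rests on a rate-of-convergence theorem and an equicontinuity lemma, both obtained from bracketing entropy. The classical route for smooth objectives \citep{cramer,white,nm} is lighter. However, it applies a uniform law of large numbers, proved by covering the parameter space, to the objective, the Hessian, and the outer product of scores. Both routes use a square-integrable envelope for the score, which the assumptions of \citet{hsm} do not supply.

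Closer to the present argument, \citet{ap} applied the delta method to a noisy sufficient statistic in a regular exponential family. Their setting has a bounded statistic of fixed dimension and an estimator that inverts the mean map, and an unbalanced LMM does not fit it. Grouping clusters by size is also an established idea: \citet{hermans} used it to construct closed-form alternatives to maximum likelihood. Here, the grouping is used to analyze the maximizer itself.

This study makes three contributions.
(i) All uniform approximations are reduced to one statement about sample means, in which the parameter does not appear and the noise needs no separate treatment.
(ii) Theorems~2 and~3 of \citet{hsm} are deduced from that statement, with a normalization corrected, under their model and a subset of their assumptions.
(iii) The same proof is shown to cover misspecified models, under two conditions that cannot be dropped.

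Sections~\ref{sec-lmm} and~\ref{sec-dp} recall the model and the private estimator. Section~\ref{sec-theory} states the results, and Section~\ref{sec-conc} concludes. The grouping is formulated in Appendix~\ref{app-form} and applied in Appendix~\ref{app-proofs}.

\section{One-shot estimation for LMMs}
\label{sec-lmm}

\subsection{LMM and working covariance}

Site $k$ holds a response $y_k\in\mathbb{R}^{n_k}$ and an $n_k\times p$ covariate matrix $X_k$, where $n_k\ge1$. The random-intercept model is
\begin{equation}
\label{eq-model}
y_k\mid n_k,X_k\sim N(X_k\beta,\Sigma_k),\qquad
\Sigma_k=\sigma^2I_{n_k}+\tau^2\one\one^\top ,
\end{equation}
with parameter $\theta=(\beta,\sigma^2,\tau^2)$. The eigenvalues of $\Sigma_k$ are $\sigma^2+n_k\tau^2$ in the direction of $\one$ and $\sigma^2$ on its orthogonal complement.

\subsection{Reconstruction from summaries}

The site-level summaries are
\[
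S_k=(y_k,X_k)^\top(y_k,X_k),\qquad
T_k=(y_k,X_k)^\top\one\one^\top(y_k,X_k).
\]
Put $c_k=\tau^2/(\sigma^2+n_k\tau^2)$ and $v=(1,-\beta^\top)^\top$. Since $\Sigma_k^{-1}=\sigma^{-2}(I-c_k\one\one^\top)$,
\begin{equation}
\label{eq-lossless}
(y_k-X_k\beta)^\top\Sigma_k^{-1}(y_k-X_k\beta)=\sigma^{-2}v^\top(S_k-c_kT_k)v .
\end{equation}
Thus $(n_k,S_k,T_k)$ determines the likelihood of site $k$ \citep{luo}.

\section{Differentially private one-shot estimation}
\label{sec-dp}

In the procedure of \citet{hsm}, site $k$ releases $\Dk=(n_k,\tilde S_k,\tilde T_k)$, where $\tilde S_k=S_k+U_{k1}$ and $\tilde T_k=T_k+U_{k2}$. The noise matrices are symmetrized, and they are taken to be symmetric throughout. The objective is $l_{DP}(\theta)=\sum_{k=1}^Km_\theta(\Dk)$, with
\begin{equation}
\label{eq-m}
-2m_\theta(\Dk)=(n_k-1)\log\sigma^2+\log(\sigma^2+n_k\tau^2)
+\sigma^{-2}v^\top(\tilde S_k-c_k\tilde T_k)v .
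\end{equation}
Let $\hth=(\hat\beta,\hat\sigma^2,\hat\tau^2)$ be any measurable maximizer of $l_{DP}$ over the parameter space $\Theta$.

Write $\tilde W_k$ and $\tilde Q_k$ for the $XX$ and $Xy$ blocks of $\sigma^{-2}(\tilde S_k-c_k\tilde T_k)$ at $\hth$. The cluster-robust variance estimator is
\begin{equation}
\label{eq-cr0}
\hat V_{DP}=\Bigl(\sum_k\tilde W_k\Bigr)^{-1}
\Bigl\{\sum_k(\tilde Q_k-\tilde W_k\hat\beta)(\tilde Q_k-\tilde W_k\hat\beta)^\top\Bigr\}
\Bigl(\sum_k\tilde W_k\Bigr)^{-1}.
\end{equation}

\section{Asymptotic theory}
\label{sec-theory}

Limits are taken as $K\to\infty$. Dots denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean norm of the entries of an array. Let
\[
M_K=K^{-1}l_{DP},\qquad M(\theta)=E[m_\theta(\Dk)],
\]
\[
H=E[\ddot m_{\theta_0}(\Dk)],\qquad
J=E[\dot m_{\theta_0}(\Dk)\dot m_{\theta_0}(\Dk)^\top].
\]
The assumptions are as follows.

\begin{enumerate}
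\item[(A1)] Compactness: $\Theta=\mathcal{B}\times[\underline\sigma^2,\overline\sigma^2]\times[0,\overline\tau^2]$, with $\mathcal{B}\subset\mathbb{R}^p$ compact, $0<\underline\sigma^2<\overline\sigma^2<\infty$, and $0<\overline\tau^2<\infty$.
\item[(A2)] Identifiability: $M$ has a unique maximizer $\theta_0$ on $\Theta$, and it is an interior point. Under model \eqref{eq-model}, $\theta_0$ is the true parameter.
\item[(A3)] Sampling of sites: the $\Dk$ are independent and identically distributed (i.i.d.), and $M$ is finite on $\Theta$.
\item[(A4)] Centered noise: $U_{k\ell}$ is integrable and $E[U_{k\ell}\mid n_k]=0$ for $\ell=1,2$.
\item[(A5)] Score moment: $E\|\dot m_{\theta_0}(\Dk)\|^2<\infty$.
\end{enumerate}

Each condition follows from the one with the same label in \citet{hsm}, whose noise is drawn independently of the site data. Their (A3) makes the functions $\theta\mapsto m_\theta(\Dk)$ i.i.d. This is equivalent to the $\Dk$ being i.i.d., because the values at $\tau^2=0$ determine $n_k$ and $\tilde S_k$, and the remaining values then determine $\tilde T_k$. They also assume uniform convergence of the non-private objective to $M$, of which only the finiteness of $M$ is retained. Their assumption that $J$ is nonsingular is not needed.

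\begin{theorem}[Consistency]
\label{th-cons}
Under (A1)--(A4), $\hth\to\theta_0$ almost surely.
\end{theorem}

Model \eqref{eq-model} is not assumed here, so $\theta_0$ may be a pseudo-true value. The main theorem is next.

\begin{theorem}[Asymptotic normality and variance estimation]
\label{th-main}
Assume (A1)--(A5). Under model \eqref{eq-model}, $H$ is nonsingular,
\begin{equation}
\label{eq-clt}
\sqrt K(\hth-\theta_0)\xrightarrow{d}N(0,V_{DP}),\qquad V_{DP}=H^{-1}JH^{-1},
\end{equation}
and
\begin{equation}
\label{eq-var}
K\hat V_{DP}\xrightarrow{P}(V_{DP})_{\beta\beta}.
\end{equation}
Without model \eqref{eq-model}, \eqref{eq-clt} holds whenever $V_{DP}$ is defined, that is, whenever $H$ is nonsingular. If in addition $E[y_k\mid n_k,X_k]=X_k\beta_*$ for some $\beta_*$, then \eqref{eq-var} also holds.
\end{theorem}

Theorem~3 of \citet{hsm} prints \eqref{eq-var} without the factor $K$. The factor is necessary, since \eqref{eq-cr0} estimates the variance of $\hat\beta$ and tends to zero. Their theorem is formulated for the law of model \eqref{eq-model}, but they also allow a pseudo-true parameter and discuss a misspecified covariance. The last two sentences of Theorem~\ref{th-main} cover that reading, including random slopes and non-Gaussian errors. The two provisos in those sentences cannot be removed.

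\begin{proposition}
\label{prop-sharp}
Outside model \eqref{eq-model}, each of the following can occur while (A1)--(A5) hold, $J$ is nonsingular, and the non-private objective converges uniformly:
(i) $H$ is singular;
(ii) $H$ is nonsingular and $K\hat V_{DP}\xrightarrow{P}3/8$, whereas $(V_{DP})_{\beta\beta}=15/16$.
\end{proposition}

When the mean is in doubt, the sandwich for the whole of $\theta$ can be used instead. The proof of Theorem~\ref{th-main} shows that it is consistent whenever $H$ is nonsingular.

Avoiding a square-integrable envelope is necessary to reach the stated generality. Consider model \eqref{eq-model} with $n_k=2$, $p=1$, Gaussian noise, and covariates of finite variance but infinite fourth moment. The score is square-integrable at $\theta_0$. At any $\beta\ne\beta_0$ it is not, because its $\beta$-component has conditional mean $X_k^\top\Sigma_k^{-1}X_k(\beta_0-\beta)$. Theorem~5.23 of \citet{vdv} requires a square-integrable Lipschitz constant and therefore does not apply, whereas Theorem~\ref{th-main} does.

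\section{Conclusion}
\label{sec-conc}

Within each site size, the perturbed log-likelihood is linear in the released summaries. This study used that fact to separate the randomness from the parameter, after which consistency, asymptotic normality, and variance estimation each take a few lines. The assumed uniform law of large numbers and the nonsingularity of the score covariance were both found to be unnecessary.

The results concern a fixed noise distribution and an interior parameter. They do not address the calibration of the noise to a privacy budget or the mean-square cost of privacy. Noise that grows with $K$ and the boundary case $\tau_0^2=0$ are natural topics for further work.

\appendix

\section{Formulation of the objective by site size}
\label{app-form}

Let $R_k$ be the vector that lists $n_k$ and the entries of $\tilde S_k$ and $\tilde T_k/n_k$. For $j=1,2,\dots$, define
\[
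\hat\mu_j=\frac1K\sum_{k:\,n_k=j}R_k,\qquad
\mu_j=E[R_1\ind(n_1=j)],\qquad
\Delta_K=\sum_{j}\|\hat\mu_j-\mu_j\|.
\]
Fix an open ball $\Nb$ centered at $\theta_0$ whose closure lies in the interior of $\Theta$.

\begin{lemma}
\label{lem-linear}
Under (A1)--(A4):
\begin{enumerate}
\item[(i)] $m_\theta(\Dk)=a_{n_k}(\theta)^\top R_k$ for smooth nonrandom functions $a_j$. One constant $C$ bounds the norm of every $a_j$ on $\Theta$ and the norms of its first two derivatives on $\Nb$.
\item[(ii)] $R_1$ and $S_1$ are integrable.
\item[(iii)] $\Delta_K\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\rho_j=\tau^2+\sigma^2/j$. When $n_k=j$, the coefficients of $n_k$, $\tilde S_k$, and $\tilde T_k/n_k$ in \eqref{eq-m} can be taken to be
\[
\log\sigma^2+\frac1j\log\frac{j\rho_j}{\sigma^2},\qquad
\frac{vv^\top}{\sigma^2},\qquad
-\frac{\tau^2}{\rho_j}\,\frac{vv^\top}{\sigma^2}.
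\]
They are bounded on $\Theta$, since $0\le j^{-1}\log(1+j\tau^2/\sigma^2)\le\tau^2/\sigma^2$ and $\tau^2\le\rho_j$. Each $\rho_j$ is linear with coefficients at most one, and on $\Nb$ its lower bound $\tau^2$ stays away from zero. Hence the derivatives are bounded on $\Nb$, uniformly in $j$.

(ii) Taking $\tau^2=0$ in (A3) shows that $n_1\sigma^2\log\sigma^2+v^\top\tilde S_1v$ is integrable for all admissible $\beta$ and $\sigma^2$. Varying $\sigma^2$ shows that $n_1$ is integrable, and hence so is $v^\top\tilde S_1v$ for $\beta$ in an open set. The coefficients of this quadratic polynomial in $\beta$ are fixed linear combinations of finitely many of its values. Thus $\tilde S_1$ is integrable, and by (A4) so is $S_1$. Finally, $0\preceq T_1/n_1\preceq S_1$ because $\one\one^\top/n_1$ is an orthogonal projection, so $\tilde T_1/n_1$ is integrable.

(iii) This is the strong law in $\ell^1$, a case of \citet{mourier} with a direct proof. For every integer $L$,
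\[
\Delta_K\le\sum_{j\le L}\|\hat\mu_j-\mu_j\|
+\frac1K\sum_{k=1}^K\|R_k\|\ind(n_k>L)+E[\|R_1\|\ind(n_1>L)].
\]
By the ordinary strong law, the right side converges almost surely to $2E[\|R_1\|\ind(n_1>L)]$. Let $L\to\infty$.
\end{proof}

By Lemma~\ref{lem-linear},
\[
M_K(\theta)=\sum_ja_j(\theta)^\top\hat\mu_j,\qquad
M(\theta)=\sum_ja_j(\theta)^\top\mu_j .
\]
Since $\sum_j\|\mu_j\|\le E\|R_1\|$, the second series converges uniformly on $\Theta$, and its first two termwise derivatives converge uniformly on $\Nb$. Thus $M$ is continuous on $\Theta$ and twice continuously differentiable on $\Nb$, with $E[\dot m_{\theta_0}(\Dk)]=\dot M(\theta_0)=0$ and $H=\ddot M(\theta_0)$. Subtracting the two series gives
\begin{equation}
\label{eq-key}
\sup_\Theta|M_K-M|\le C\Delta_K,\qquad
\sup_\Nb\|\ddot M_K-\ddot M\|\le C\Delta_K .
\end{equation}

\section{Proofs}
\label{app-proofs}

\subsection{Proof of Theorem \ref{th-cons}}

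\begin{proof}
Since $M_K(\hth)\ge M_K(\theta_0)$, \eqref{eq-key} gives $0\le M(\theta_0)-M(\hth)\le2C\Delta_K\to0$ almost surely. Every limit point of $\hth$ in the compact set $\Theta$ therefore maximizes $M$, and equals $\theta_0$ by (A2).
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}

The model enters only through the form of $H$. The first part of the next lemma is the familiar orthogonality of mean and covariance parameters, which also underlies \citet{lz}.

\begin{lemma}
\label{lem-H}
Assume (A1)--(A4), and write $\alpha=(\sigma^2,\tau^2)$. If $E[y_k\mid n_k,X_k]=X_k\beta_*$, then $H_{\beta\alpha}=0$ and $H_{\beta\beta}$ is negative definite. Under model \eqref{eq-model}, $H$ is negative definite.
\end{lemma}

\begin{proof}
By (A4), the noise does not contribute to $M$. Expanding \eqref{eq-lossless} around $\beta_*$, where all terms are integrable because $S_1$ is, gives
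\[
-2M(\beta,\alpha)=f(\alpha)+(\beta-\beta_*)^\top W(\alpha)(\beta-\beta_*),\qquad
W(\alpha)=E[X_1^\top\Sigma_1^{-1}X_1],
\]
for a function $f$ of $\alpha$ alone. At $\alpha=\alpha_0$, this quadratic has a strict local minimum at $\beta_0$. Hence $W(\alpha_0)=-H_{\beta\beta}$ is positive definite and $\beta_*=\beta_0$. It follows that $\partial_\beta M(\beta_0,\alpha)=0$ for every $\alpha$, so $H_{\beta\alpha}=0$.

Under model \eqref{eq-model}, $f(\alpha)=E\sum_{i\le n_1}(\log\lambda_i+\lambda_{0i}/\lambda_i)$, where $\lambda_i$ and $\lambda_{0i}$ are the corresponding eigenvalues of $\Sigma_1$ at $\alpha$ and $\alpha_0$. Along a line $\alpha_0+th$ with $h\ne0$, one has $\lambda_i=\lambda_{0i}(1+tu_i)$, where $|u_i|\le|h_1|/\sigma_0^2+|h_2|/\tau_0^2$. As $En_1<\infty$, differentiation under the expectation is valid, and the second derivative of $f$ at $t=0$ is $E\sum_iu_i^2$. If this were zero, $f$ would be constant along the line, contrary to (A2). Thus $H_{\alpha\alpha}$ is negative definite.
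\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
By Lemma~\ref{lem-H}, it suffices to prove the last two sentences of the theorem. Suppose that $H$ is nonsingular.

\emph{Normality.} Almost surely, $\hth\in\Nb$ for all large $K$. The classical expansion of the score equation \citep{cramer} then reads
\[
0=\dot M_K(\theta_0)+\bar H(\hth-\theta_0),\qquad
\bar H=\int_0^1\ddot M_K\bigl(\theta_0+t(\hth-\theta_0)\bigr)\,dt .
\]
By \eqref{eq-key} and the continuity of $\ddot M$, both $\bar H$ and $\hat H=\ddot M_K(\hth)$ converge to $H$ almost surely. The scores $g_k=\dot m_{\theta_0}(\Dk)$ are i.i.d.\ with mean zero and covariance $J$, so $\sqrt K\dot M_K(\theta_0)\xrightarrow{d}N(0,J)$. Slutsky's lemma gives \eqref{eq-clt}.

\emph{Variance estimation.} Put $\hat g_k=\dot m_{\hth}(\Dk)$ and $\hat J=K^{-1}\sum_k\hat g_k\hat g_k^\top$. When $\hth\in\Nb$, Lemma~\ref{lem-linear}(i) gives $\|\hat g_k-g_k\|\le C\|\hth-\theta_0\|\,\|R_k\|$, and so
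\[
e_K^2:=\frac1K\sum_k\|\hat g_k-g_k\|^2
\le C^2\Bigl(K\|\hth-\theta_0\|^2\Bigr)
\Bigl(\frac1K\sum_k\|R_k\|\Bigr)
\Bigl(\frac1K\max_{k\le K}\|R_k\|\Bigr).
\]
The first two factors in parentheses are $O_P(1)$. The third is $o_P(1)$, because integrability gives $KP(\|R_1\|>\epsilon K)\to0$ for every $\epsilon>0$. By the Cauchy--Schwarz inequality and (A5),
\[
\Bigl\|\hat J-\frac1K\sum_kg_kg_k^\top\Bigr\|
\le e_K^2+2e_K\Bigl(\frac1K\sum_k\|g_k\|^2\Bigr)^{1/2}\xrightarrow{P}0 .
\]
Hence $\hat J\xrightarrow{P}J$, and the full sandwich $\hat H^{-1}\hat J\hat H^{-1}$ is consistent for $V_{DP}$.

The first two $\beta$-derivatives of $m_\theta(\Dk)$ at $\hth$ are $\tilde Q_k-\tilde W_k\hat\beta$ and $-\tilde W_k$. Also, $H_{\beta\beta}$ is invertible, since a nonsingular Hessian at a maximum is negative definite. Therefore
\begin{equation}
\label{eq-limit}
K\hat V_{DP}=(\hat H_{\beta\beta})^{-1}\hat J_{\beta\beta}(\hat H_{\beta\beta})^{-1}
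\xrightarrow{P}(H_{\beta\beta})^{-1}J_{\beta\beta}(H_{\beta\beta})^{-1}.
\end{equation}
When the conditional mean is linear, $H$ is block diagonal by Lemma~\ref{lem-H}, and this limit is $(V_{DP})_{\beta\beta}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-sharp}}

The example embeds the classical common-mean problem for two normal samples in the LMM. It is not used in the proofs above.

\begin{proof}
Take $n_k=2$, $p=1$, and zero noise. With $b_\pm=(1,\pm1)^\top/\sqrt2$, let $X_k=b_-+2b_+$, and let the $y_k$ be independent copies of $z_1b_-+2z_2b_+$. Here $z_1\sim N(\gamma,1-\gamma^2)$ and $z_2\sim N(-\gamma,1-\gamma^2)$ are independent, and $\gamma^2\le1/2$. Use the coordinates $s_1=\sigma^2$ and $s_2=(\sigma^2+2\tau^2)/4$. This linear change affects neither nonsingularity nor the $\beta\beta$ entries. Then
\[
-2m_\theta=\log4+\sum_{i=1}^2\bigl\{\log s_i+(z_i-\beta)^2/s_i\bigr\}.
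\]
For fixed $\beta$, the expectation is uniquely minimized at $s_i=E(z_i-\beta)^2$, where it equals a constant plus
\[
\log\bigl\{1+(2-4\gamma^2)\beta^2+\beta^4\bigr\}.
\]
Thus $M$ is uniquely maximized at $(\beta,s_1,s_2)=(0,1,1)$, that is, at $\theta_0=(0,1,3/2)$. Choose $\Theta$ as in (A1) with this point in its interior. In the new coordinates,
\[
\dot m_{\theta_0}=\begin{pmatrix}z_1+z_2\\(z_1^2-1)/2\\(z_2^2-1)/2\end{pmatrix},
\qquad
-H=\begin{pmatrix}2&\gamma&-\gamma\\ \gamma&1/2&0\\-\gamma&0&1/2\end{pmatrix}.
\]
The score components are linearly independent polynomials in a nondegenerate Gaussian vector, so $J$ is finite and nonsingular. Assumptions (A1)--(A5) hold, and \eqref{eq-key} gives the uniform convergence.

Since $\det(-H)=1/2-\gamma^2$, the choice $\gamma^2=1/2$ proves (i). For $\gamma=1/2$, the limit in \eqref{eq-limit} is $\operatorname{Var}(z_1+z_2)/4=3/8$. The first row of $(-H)^{-1}$ is then $(1,-1,1)$, so
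\[
(V_{DP})_{\beta\beta}=\tfrac14\operatorname{Var}\bigl\{(z_2+1)^2-(z_1-1)^2\bigr\}
=\tfrac14\bigl(\tfrac{15}{8}+\tfrac{15}{8}\bigr)=\tfrac{15}{16}.
\]
This proves (ii).
\end{proof}

\end{document}
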